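# Directed Multicuts from Hitting Sets for Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheriyan, Karloff and Rabani showed that in a directed network with all capacities at least 1 and maximum multicommodity flow $F$, a multicut of capacity at most $108F^3$ can be found in polynomial time. Their proof, like Gupta's later simplification, cuts the commodities one after another and bounds how often an arc is charged as the graph changes. We give a proof with no charging in which the graph never changes. We choose a few vertices that hit shortest paths and cut one ball around each. The triangle inequality shows that the result is a multicut. Choosing the vertices greedily also gives their other two bounds for general networks, including the $O(\sqrt{n\ln(k+1)})$ approximation guarantee for $n$ vertices, $k$ commodities and arbitrary capacities.

## 1 Introduction

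A *network* $G$ consists of a digraph $(V,E)$ on $n$ vertices, a positive capacity $c(e)$ for each arc $e$, and $k\ge1$ *commodities* $(s_i,t_i)$ with $s_i\ne t_i$. A *multicut* is a set $M$ of arcs that meets every $s_i\to t_i$ path, for every $i$. Its capacity is $c(M)=\sum_{e\in M}c(e)$. Let $F(G)$ be the largest total amount of flow that the commodities can send simultaneously within the capacities. Every multicut has capacity at least $F(G)$.

Cheriyan, Karloff and Rabani [4] proved the first nontrivial bounds in the other direction. We reprove their three theorems on general networks. The first is their basic result. All three algorithms are deterministic.

**Theorem 1** *If every capacity of $G$ is at least 1, then a multicut of capacity at most $108F(G)^3$ can be computed in polynomial time.*

**Theorem 2** *If every capacity of $G$ is at least 1, then a multicut of capacity at most $39\ln(k+1)F(G)^2$ can be computed in polynomial time.*

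**Theorem 3** *For arbitrary positive capacities, a multicut of capacity at most $15\sqrt{n\ln(k+1)}\,F(G)$ can be computed in polynomial time.*

The constants are those of [4], except that 15 replaces 45. The fourth theorem of [4], on planar networks with bounded degree and uniform capacities, is deduced there from Theorem 2. We do not repeat that deduction.

Our proofs rest on one observation. Linear programming gives arc lengths under which each sink $t$ is at distance at least 1 from its source $s$. Let $P$ be an $s\to t$ path, and let $v$ be a vertex of $P$ within distance $1/3$ from $s$. If $w$ lies on a *shortest* $s\to v$ path, then $v$ is within distance $1/3$ from $w$, while $t$ is at distance at least $2/3$ from $w$. A ball around $w$ therefore cuts $P$, **even if $w$ is not on $P$**. So, to cut the exponentially many source–sink paths, it suffices to hit one shortest path for each of at most $n^2$ pairs of vertices. This hitting problem involves no capacities, commodities or cuts.

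We close the introduction with a discussion of earlier work, which the proofs do not use.

The simplest previous proof we know is Gupta's [8]; see also the account in [3, Section 2.2]. It treats the commodities in turn, restricts to the surviving paths of the current commodity, and charges a cut to that subgraph. It then bounds the number of charges to an arc by showing that each one deprives the arc of many ancestors or many descendants. Our proof of Theorem 1 has no residual graphs, commodity subgraphs or charges to arcs, and it needs no special treatment of long arcs. Theorems 2 and 3 come from the same construction, without the region growing of [4].

The gain is in the argument, since stronger bounds are known. Gupta obtains $O(F(G)^2)$ for capacities at least 1, and the ratio $O(\sqrt n)$ in general. More involved methods give the ratios $\tilde O(n^{11/23})$ [2] and $n^{1/3+o(1)}$ [3]. The ratio of minimum multicut to maximum flow can be $\tilde\Omega(n^{1/7})$ [5].

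Several of our ingredients are known. Lemma 4 is the usual averaging over radii [7, 4], and the rounding of long arcs in Theorem 3 is from [4]. Gupta's analysis already measures progress by pairs of vertices. As we recall, Kortsarts, Kortsarz and Nutov [10] count pairs taken from the two ends of a path, much as Lemma 6 does. Hitting sets for long shortest paths are a standard tool [14]. Lemma 7 is a weighted form of a bound usually derived from VC-dimension [13, 1, 6], and we prove it directly by greedy covering [11]. Balls around the vertices of a separator are used in [12, 9] to cut paths that meet the separator. What we have not found in earlier work is the reduction of directed multicut to hitting shortest paths (Lemma 5).

## 2 Preliminaries

Capacities are rational. Paths are directed and simple, and may consist of one vertex. For $B\subseteq V$, let $\delta(B)$ be the set of arcs leaving $B$.

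Given rational arc lengths $x\ge0$, let $d(u,v)$ be the distance from $u$ to $v$, which is $\infty$ if there is no $u\to v$ path. Call $x$ *feasible* if $d(s_i,t_i)\ge1$ for all $i$. We use one outside fact, from linear programming: the minimum of $\sum_e c(e)x(e)$ over feasible $x$ equals $F(G)$, and a minimizer can be computed in polynomial time. In the lemmas, $x$ is any given feasible length function and
$$F=\sum_e c(e)x(e).$$

The *weight* $y(v)$ of a vertex $v$ is the largest length of an arc leaving it, or 0 if there is no such arc. The weight of a vertex set or a path is the sum of the weights of its vertices, and $Y=y(V)$. Distinct vertices have distinct outgoing arcs, so
$$Y\le\sum_e x(e)\le F\qquad\text{if all capacities are at least 1.}\tag{1}$$

Let $I(u,v)=\{w: d(u,w)+d(w,v)=d(u,v)<\infty\}$ be the set of vertices *between* $u$ and $v$. If $a,w,b$, not necessarily distinct, occur in this order on a shortest $u\to v$ path, then
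$$w\in I(a,b)\subseteq I(u,v).\tag{2}$$
Indeed, subpaths of shortest paths are shortest, and every $z\in I(a,b)$ satisfies
$$d(u,v)\le d(u,z)+d(z,v)\le d(u,a)+d(a,b)+d(b,v)=d(u,v).$$

## 3 Algorithms and bounds

### 3.1 Hubs give a multicut

This subsection proves Theorem 1. We first attach a cheap ball to every vertex.

**Lemma 4** *For each vertex $w$ one can compute in polynomial time a set $B_w$ with $c(\delta(B_w))\le3F$ that contains every $v$ with $d(w,v)\le1/3$ and no $v$ with $d(w,v)\ge2/3$.*

**Proof.** Choose $\rho$ uniformly from $[1/3,2/3)$ and consider the ball $\{v:d(w,v)\le\rho\}$. An arc $e=(a,b)$ leaves it only if $d(w,a)\le\rho<d(w,a)+x(e)$, which has probability at most $3x(e)$. So the expected capacity leaving the ball is at most $3F$. At most $n$ different balls arise, and we take the cheapest. ∎

Call an ordered pair $(u,v)$, possibly with $u=v$, *far* if $1/3<d(u,v)+y(v)<\infty$. A shortest $u\to v$ path weighs at least $d(u,v)+y(v)$, so for a far pair it weighs more than $1/3$. A vertex set *covers* $(u,v)$ if it meets $I(u,v)$. A *hub set* is a vertex set that covers every far pair.

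**Lemma 5** *If $S$ is a hub set, then $M=\bigcup_{w\in S}\delta(B_w)$ is a multicut, and $c(M)\le3F|S|$.*

**Proof.** Let $P$ be an $s_i\to t_i$ path, and let $v$ be its last vertex with $d(s_i,v)\le1/3$. Then $v\ne t_i$, and the next vertex $v'$ of $P$ satisfies $1/3<d(s_i,v')\le d(s_i,v)+y(v)$. So $(s_i,v)$ is far, and some $w\in S$ has $d(s_i,w)+d(w,v)=d(s_i,v)\le1/3$. Hence
$$d(w,v)\le\tfrac13\qquad\text{and}\qquad d(w,t_i)\ge d(s_i,t_i)-d(s_i,w)\ge\tfrac23 .$$
Thus $v\in B_w$ and $t_i\notin B_w$, so $P$ uses an arc of $\delta(B_w)$. The capacity bound follows from Lemma 4. ∎

It remains to find a small hub set. Give each ordered pair $(a,b)\in V\times V$ the *mass* $y(a)y(b)$, so that the total mass is $Y^2$.

**Lemma 6** *A hub set of size at most $36Y^2$ can be computed in polynomial time.*

**Proof.** Start with $S=\emptyset$ and add midpoints as follows.

> While some far pair $(u,v)$ is uncovered, take a shortest $u\to v$ path, and add to $S$ the first vertex $w$ at which the accumulated weight of the path exceeds $1/6$.

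Let $A$ be the part of the path up to $w$ and $Z$ the part from $w$ on, both including $w$. Each weighs more than $1/6$. By (2), every pair in $A\times Z$ was uncovered before this step and is covered after it. So each step covers new pairs of mass more than $1/36$, and there are at most $36Y^2$ steps. Each step adds a new vertex, so there are also at most $n$ steps. ∎

**Theorem 1** *If every capacity of $G$ is at least 1, then a multicut of capacity at most $108F(G)^3$ can be computed in polynomial time.*

**Proof.** Take $x$ optimal. Lemmas 5 and 6 give a multicut of capacity at most $3F\cdot36Y^2$. By (1), this is at most $108F(G)^3$. ∎

### 3.2 Choosing the hubs greedily

For the other two theorems we keep Lemma 5 and choose the hubs more economically.

**Lemma 7** *If $Y\ge1$, then a hub set of size at most $12Y\ln(12Y)+1$ can be computed in polynomial time.*

**Proof.** Call a pair $(a,b)$ *wide* if $y(I(a,b))\ge1/6$, and let $\Phi$ be the total mass of the wide pairs that $S$ does not cover. Start with $S=\emptyset$.

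> While $S$ is not a hub set, add the vertex that decreases $\Phi$ the most.

We claim that $\Phi>1/144$ at the start of each step. Take an uncovered far pair and a shortest path joining it. Let $A$ be the minimal initial segment, and $Z$ the minimal final segment, of weight more than $1/12$. Discard $A$ except for its last vertex, and $Z$ except for its first. This removes weight at most $1/6$ and so leaves more than $1/6$. By (2), for each $(a,b)\in A\times Z$ the set $I(a,b)$ contains all the remaining vertices of the path and avoids $S$. These pairs are therefore wide and uncovered, which proves the claim.

A random vertex $w$, drawn with probability $y(w)/Y$, covers any given wide pair with probability at least $1/(6Y)$. Hence the best vertex multiplies $\Phi$ by at most $1-1/(6Y)$. In particular it is new, so there are at most $n$ steps. If there are $N\ge1$ steps, then just before the last one
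$$\frac1{144}<\Phi\le Y^2e^{-(N-1)/(6Y)}.$$
This gives $N-1<12Y\ln(12Y)$. ∎

**Corollary 8** *For arbitrary positive capacities and any feasible $x$, a multicut of capacity at most $39\ln(k+1)\,YF$ can be computed in polynomial time.*

**Proof.** Every $s_i\to t_i$ path weighs at least 1, so if $Y<1$ the empty set is a multicut. Suppose $Y\ge1$. By Lemma 4 it suffices to form a multicut from at most $13Y\ln(k+1)$ of the sets $\delta(B_w)$.

If $k>12Y$, Lemmas 5 and 7 do this. If $k\le12Y$, use the $k$ sets $\delta(B_{s_i})$. Their union is a multicut because $s_i\in B_{s_i}$ and $t_i\notin B_{s_i}$. Moreover $k\le12Y\ln(k+1)$: for $k\ge2$ because $\ln(k+1)>1$, and for $k=1$ because $12\ln2>1$. ∎

### 3.3 The proof of Theorem 2

**Theorem 2** *If every capacity of $G$ is at least 1, then a multicut of capacity at most $39\ln(k+1)F(G)^2$ can be computed in polynomial time.*

**Proof.** Apply Corollary 8 to an optimal $x$ and use (1). ∎

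### 3.4 The proof of Theorem 3

**Theorem 3** *For arbitrary positive capacities, a multicut of capacity at most $15\sqrt{n\ln(k+1)}\,F(G)$ can be computed in polynomial time.*

**Proof.** Let $x$ be optimal and put $L=\sqrt{n\ln(k+1)}$. Since $L>1$, we can choose an integer $\beta$ with $5L\le\beta\le7L$. Let $M_1$ be the set of arcs of length at least $1/\beta$. Then $c(M_1)\le\beta F(G)\le7LF(G)$.

The restriction of $x$ to $G-M_1$ is feasible and costs at most $F(G)$. In that network every vertex weighs at most $1/\beta$, so the total weight is at most $n/(5L)$. Corollary 8 gives a multicut $M_2$ of $G-M_1$ with
$$c(M_2)\le39\ln(k+1)\,\frac{n}{5L}\,F(G)\le8LF(G).$$
Then $M_1\cup M_2$ is a multicut of $G$ of capacity at most $15LF(G)$. ∎

## 4 Further remarks

For a randomized $O(\sqrt{n\log n})$-approximation, neither Lemma 6 nor Lemma 7 is needed. Take $x$ optimal and delete the arcs of length at least $1/\beta$, where $\beta=\lceil\sqrt{n\ln n}\rceil$. In the remaining network each far pair has more than $\beta/3$ vertices between its ends. A sample of $\lceil9(n/\beta)\ln n\rceil$ independent uniform vertices misses all of them with probability at most $n^{-3}$. The sample is therefore a hub set with probability at least $1-1/n$, and Lemma 5 applies. The whole rounding algorithm is then to cut the long arcs and to cut a ball around each of $O(\sqrt{n\log n})$ random vertices.

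When all capacities are at least 1 and $F(G)>0$, an optimal $x$ has $1\le Y\le F(G)$. Lemmas 5 and 7 then give a multicut of capacity at most $36F(G)^2\ln(12F(G))+3F(G)$. This is stronger than Theorem 1, but it is a logarithmic factor weaker than Gupta's bound, which we do not recover.

## References

[1] I. Abraham, D. Delling, A. Fiat, A. V. Goldberg, and R. F. Werneck. VC-dimension and shortest path algorithms. In *Proc. ICALP 2011*, pages 690–699.

[2] A. Agarwal, N. Alon, and M. Charikar. Improved approximation for directed cut problems. In *Proc. STOC 2007*, pages 671–680.

[3] G. Bodwin and L. Samborska. Improved upper bounds for the directed flow-cut gap. arXiv:2604.03412, 2026.

[4] J. Cheriyan, H. Karloff, and Y. Rabani. Approximating directed multicuts. *Combinatorica* 25:251–269, 2005.

[5] J. Chuzhoy and S. Khanna. Polynomial flow-cut gaps and hardness of directed cut problems. *Journal of the ACM* 56(2), 2009.

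[6] S. Funke, A. Nusser, and S. Storandt. On $k$-path covers and their applications. *Proc. VLDB Endowment* 7(10), 2014.

[7] N. Garg, V. V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM Journal on Computing* 25:235–251, 1996.

[8] A. Gupta. Improved results for directed multicut. In *Proc. SODA 2003*, pages 454–455.

[9] K. Kawarabayashi and A. Sidiropoulos. Embeddings of planar quasimetrics into directed $\ell_1$ and polylogarithmic approximation for directed sparsest-cut. arXiv:2111.07974, 2021.

[10] Y. Kortsarts, G. Kortsarz, and Z. Nutov. Greedy approximation algorithms for directed multicuts. *Networks* 45:214–217, 2005.

[11] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics* 13:383–390, 1975.

[12] F. Mémoli, A. Sidiropoulos, and V. Sridhar. Quasimetric embeddings and their applications. *Algorithmica*, 2018. arXiv:1608.01396.

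[13] Y. Tao, C. Sheng, and J. Pei. On $k$-skip shortest paths. In *Proc. SIGMOD 2011*.

[14] J. D. Ullman and M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM Journal on Computing* 20:100–125, 1991.
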